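# On Uniqueness and Learning of Competitive Equilibrium in Generalized Fisher Markets: An Exact Criterion for Regular Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Fisher markets in which a buyer's preferences depend on what other buyers receive. Datar described their equilibria by a variational inequality and proved uniqueness when its operator is strictly monotone. We show that this hypothesis fails for some budgets whenever the operator reflects any social influence, and we replace it by an exact criterion on preferences. We consider any finite family of smooth concave utility types with interior demand, bounded elasticities, and own-price elasticities that are negative and bounded away from zero. The family contains single-good buyers and at least one socially influenced type. Influence acts through reference levels that are 1-Lipschitz in logarithmic scale. Every market built from the family has at most one equilibrium if and only if two elasticity inequalities hold. When they hold, a decentralized trading-post process converges to the equilibrium whenever it exists. When they hold with a margin, the equilibrium exists and convergence is geometric. When they fail, some markets have exponentially many equilibria, and finding an approximate equilibrium is PPAD-hard at constant accuracy. For CES utilities with exponent $\rho$ and influence exponent $\gamma\ne0$, the criterion is $|\gamma|\le(1-\rho)(1-|\rho|)/4$.

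## 1 Introduction

A competitive equilibrium (CE) is a price system under which individually optimal demands exhaust the supply. The notion goes back to Walras [21], who also proposed *tâtonnement* as the process by which a market finds these prices. Arrow and Debreu [2] settled existence. Uniqueness and stability need more structure, such as gross substitutability [1] or a dominant diagonal [3].

Computation shows a similar division. In Fisher markets with concave homogeneous utilities, equilibria solve the Eisenberg–Gale convex program [14]. For separable piecewise-linear concave utilities the problem is PPAD-hard, even at constant accuracy [12]. Chen, Paparas and Yannakakis [4] derived hardness for exchange markets from any utility family with non-monotone demand, when linear traders are also available. On the positive side, Cheung, Cole and Tao [6] showed that proportional response converges for non-homogeneous gross substitutes utilities with normal goods. In all these results, buyers care only about their own bundles.

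Social influence has been studied in several models. Glaeser and Scheinkman [16] obtained uniqueness under *moderate social influence*, with no market to clear. Ghiglino and Goyal [15] related equilibrium prices to network centrality in a model of social comparison. Chen and Teng [5] proved PPAD-hardness for exchange markets with linear or threshold influence. Zhao, Goktas and Greenwald [22] introduced Fisher markets with social influence and gave algorithms for homogeneous, jointly concave utilities. The closest work is that of Datar [9], who dispensed with homogeneity. His Theorem 2 identifies CE allocations with the solutions of a variational inequality (VI) and shows that the allocation is unique. It assumes that both the buyers' game and the VI operator are strictly monotone. His convergence theorem for trading-post learning also rests on strict monotonicity and gives no rate.

Monotonicity is a joint property of preferences, budgets and the social network, and it is only a sufficient condition. In this work we ask which *preferences* guarantee a unique and learnable equilibrium for all budgets and all networks. We answer this question for the regular preferences defined in Section 3.

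## 2 Our Contributions

We first observe that the VI characterization in [9] needs neither monotonicity assumption, and that the allocation determines the prices (Theorem 1). Monotonicity is therefore needed only for uniqueness and learning. It cannot hold for all budgets unless the operator is free of social influence (Proposition 1).

Our main result is a dichotomy (Theorem 2). It covers every finite family of regular types that contains single-good buyers and exhibits some social influence. Neither homogeneity nor separability is assumed. A condition that we call *price dominance* is necessary and sufficient for every market over the family to have at most one CE. Without it, approximate equilibrium is PPAD-hard. The hard markets use only the given types, and each reference level is a constant or a multiple of one quantity held by one neighbor.

Under price dominance we give a single-time-scale learning process with explicit rates (Theorem 3). We then compute the exact threshold for CES utilities, and a sharp bound for a non-homogeneous family that extends the example of [9].

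Sufficiency builds on the ideas of diagonal dominance [3] and of measuring price errors in a logarithmic maximum norm [7, 13]. The main work is the converse. Its aim resembles that of [4], but linear traders are not available to us. We show that any failure of the criterion yields a sub-market that amplifies signals, and that any such amplifier can simulate arbitrary circuits.

The criterion concerns all markets over a family. A particular market over a family that fails it may still have a unique CE, for instance by Theorem 1.

## 3 Preliminaries

### 3.1 Generalized Fisher Market

There are $N$ buyers and $K$ divisible goods in unit supply. Buyer $n$ has a budget $B_n>0$ and a utility $U_n(\mathbf x_n,\mathbf x_{-n})$ that is concave in her own bundle $\mathbf x_n$. Let
$$\mathcal C=\Big\{\mathbf x\ge0:\ \sum_n x_{nk}\le1\ \text{ for all }k\Big\}.$$
We write $\mathbf y\gg0$ when all coordinates of $\mathbf y$ are positive.

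**Definition 1.** A pair $(\mathbf p,\mathbf x)\in\mathbb R_+^K\times\mathcal C$ is a *competitive equilibrium* if:

- **C1.** Each $\mathbf x_n$ maximizes $U_n(\cdot,\mathbf x_{-n})$ over $\{\mathbf y\ge0:\mathbf p\cdot\mathbf y\le B_n\}$.
- **C2.** $p_k(\sum_nx_{nk}-1)=0$ for all $k$.

### 3.2 Preference Types

A *type* $t$ is a utility $u_t(\mathbf y;\mathbf z)$ of a bundle $\mathbf y\in\mathbb R_+^{K_t}$ and of $J_t\ge0$ *reference levels* $\mathbf z\gg0$. Each reference slot $j$ comes with a nonempty set $O_{tj}$ of types that it may observe.

**Assumption 1 (Regularity).** Every type satisfies the following.

- **R1.** $u_t$ is continuous, and concave in $\mathbf y$. For $\mathbf y\gg0$ it is $C^2$ and $\nabla_{\mathbf y}u_t\gg0$.
- **R2.** For $\mathbf q\gg0$, the problem $\max\{u_t(\mathbf y;\mathbf z):\mathbf y\ge0,\ \mathbf q\cdot\mathbf y\le1\}$ has a unique solution $\mathbf d_t(\mathbf q,\mathbf z)\gg0$, and $\mathbf d_t$ is $C^2$. If $\mathbf q\ge0$ has a zero coordinate, the problem has no solution.
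- **R3.** The elasticities
$$E_{il}=\frac{\partial\log d_{ti}}{\partial\log q_l},\qquad G_{ij}=\frac{\partial\log d_{ti}}{\partial\log z_j}$$
are bounded, and $g_i:=-E_{ii}\ge g_{\min}$ for a constant $g_{\min}>0$.

**Definition 2.** A *library* $\mathcal T$ is a finite set of regular types, with all $O_{tj}\subseteq\mathcal T$, that contains the single-good type $u(y)=y$. It is *social* if some $G_{ij}$ is not identically zero.

**Definition 3.** In a *market over* $\mathcal T$, buyer $n$ has a type $t=t(n)$, any budget, distinct *wanted* goods $k_1,\dots,k_{K_t}$, and unit factors $c_{ni}>0$. Every good is wanted by someone. Her utility is
$$U_n(\mathbf x)=u_t\big((c_{ni}x_{nk_i})_i;\ (R_{nj}(\mathbf x))_j\big).$$
The *reference rule* $R_{nj}$ is a positive function of the quantities $x_{mk}>0$ such that $m\ne n$, $t(m)\in O_{tj}$ and $m$ wants $k$. It satisfies
$$|\log R_{nj}(\mathbf x)-\log R_{nj}(\mathbf x')|\le\max|\log x_{mk}-\log x'_{mk}|,\tag{1}$$
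where the maximum is over those quantities. A rule is *direct* if it is a constant or a constant multiple of a single $x_{mk}$. It is *bounded* if its values lie in a compact subset of $(0,\infty)$.

Positively weighted sums, geometric means, maxima and medians of neighbors' consumption all satisfy (1).

Let $\mathcal X$ be the set of $\mathbf x\ge0$ with $x_{nk}>0$ exactly when $n$ wants $k$. By R2, best responses to positive reference levels have this form, and equilibria of these markets are always taken in $\mathcal X$. The best response of buyer $n$ is
$$D_{nk_i}(\mathbf p,\mathbf x)=\frac{d_{ti}(\mathbf q,\mathbf z)}{c_{ni}},\qquad q_l=\frac{p_{k_l}}{c_{nl}B_n},\qquad z_j=R_{nj}(\mathbf x),$$
with $D_{nk}=0$ for unwanted goods.

**Definition 4.** A pair with $\mathbf p\gg0$ and $\mathbf x\in\mathcal X$ is an *$\varepsilon$-CE* if $|\log(x_{nk}/D_{nk}(\mathbf p,\mathbf x))|\le\varepsilon$ whenever $n$ wants $k$, and $|\log\sum_nx_{nk}|\le\varepsilon$ for all $k$.

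Equilibrium prices are positive by R2, so a $0$-CE is the same as a CE.

## 4 Competitive Equilibrium Problem

The operator introduced in [9] is
$$F_{nk}(\mathbf x)=\frac{B_n\nabla_{nk}U_n(\mathbf x)}{\sum_lx_{nl}\nabla_{nl}U_n(\mathbf x)}.$$
Its domain $\mathcal D$ consists of the points of $\mathcal C$ at which each $U_n$ is differentiable in $\mathbf x_n$ and the denominators are positive. A *variational equilibrium* (VE) is a point $\mathbf x\in\mathcal D$ with $\langle F(\mathbf x),\mathbf x'-\mathbf x\rangle\le0$ for all $\mathbf x'\in\mathcal C$. The operator is *monotone* if $\langle F(\mathbf x)-F(\mathbf x'),\mathbf x-\mathbf x'\rangle\le0$, and *strictly monotone* if the inequality is strict for $\mathbf x\ne\mathbf x'$.

The next theorem is the KKT argument of [9] with the unnecessary hypotheses removed.

**Theorem 1.** *In any generalized Fisher market, a point $\mathbf x\in\mathcal D$ is a CE allocation if and only if it is a VE. Its price vector is then unique. It is the multiplier vector of the VI and equals $p_k=\max\{0,\max_nF_{nk}(\mathbf x)\}$. If $F$ is strictly monotone, there is at most one CE with allocation in $\mathcal D$.*

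*Proof.* Appendix A.1.

For a market over a library we have $\mathcal X\cap\mathcal C\subseteq\mathcal D$, so its CE correspond one-to-one to the VE in $\mathcal X$. The following observation shows why we need a different route to uniqueness.

**Proposition 1.** *Fix the utilities, and suppose that $F$ is defined and continuous on the interior of $\mathcal C$. If $F$ is monotone there for every budget vector, then no $F_n$ depends on $\mathbf x_{-n}$ there.*

*Proof.* Appendix A.1.

## 5 Uniqueness and Hardness

### 5.1 Test for Uniqueness

Give each type a weight $v_t>0$, and write $\bar v_{tj}=\max_{t'\in O_{tj}}v_{t'}$. For a type $t$, a point $(\mathbf q,\mathbf z)$ and a position $i$, put
$$h_i=\sum_{l\ne i}|E_{il}|+\sum_j|G_{ij}|\,\bar v_{tj}.$$

**Definition 5.** A library is *price dominant with margin* $\delta\in[0,1)$ if there are weights such that, for all $t$, $(\mathbf q,\mathbf z)$ and $i$,
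$$\boxed{\,h_i\le g_i-\delta,\qquad g_i+h_i\le(1-\delta)v_t.\,}\tag{2}$$
It is *price dominant* if this holds with $\delta=0$.

The weight $v_t$ bounds how far the consumption of type $t$ can move, in logarithmic scale, per unit change of prices. The second inequality makes these bounds consistent. The first says that the own-price effect is at least the combined effect of the other prices and the neighbors.

### 5.2 The Dichotomy

**Theorem 2.** *Let $\mathcal T$ be a social library.*

**(a)** *If $\mathcal T$ is price dominant, every market over $\mathcal T$ has at most one CE. It has exactly one if the margin is positive or if its reference rules are bounded.*

**(b)** *If $\mathcal T$ is not price dominant, there are markets over $\mathcal T$ with direct rules and arbitrarily large $N$ that have $2^{\Omega(N)}$ CE. Moreover, there is $\varepsilon>0$, depending only on $\mathcal T$, such that finding an $\varepsilon$-CE is PPAD-hard. This holds for markets over $\mathcal T$ that have direct rules, rational data and an exact CE.*

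*Proof.* Appendices A.3 and A.4.

In (b) the library is fixed. The input lists each buyer's type, goods, budget, unit factors and rules.

## 6 Decentralized Learning of Competitive Equilibrium

Let the weights satisfy (2), and put $V=\max\{1,\max_tv_t\}$. In the following process, each price moves toward the trading-post price [20], which is the sum of the bids. Buyers compute best responses and never solve the game among themselves. The vector $\mathbf x$ records their requests, which need not be feasible before convergence.

> **Algorithm 1: Damped trading post.** Start from any $\mathbf p\gg0$ and $\mathbf x\in\mathcal X$, and repeat:
>
> 1. Each buyer $n$ computes $\mathbf y_n=D_n(\mathbf p,\mathbf x)$ and bids $b_{nk}=p_ky_{nk}$.
> 2. Each buyer updates her request, $x_{nk}\leftarrow\sqrt{x_{nk}y_{nk}}$.
> 3. The seller of good $k$ sets $p_k\leftarrow p_k^{1-1/(2V)}\big(\sum_nb_{nk}\big)^{1/(2V)}$.

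Write a state as $\mathbf w=(\log\mathbf p,\log\mathbf x)$, keeping only wanted pairs, and use the norm
$$\|(\boldsymbol\pi,\boldsymbol\xi)\|=\max\Big\{\max_k|\pi_k|,\ \max_{n,k}\frac{|\xi_{nk}|}{v_{t(n)}}\Big\}.$$
Let $\mathbf w^\tau$ be the state after $\tau$ rounds.

**Theorem 3.** *Consider a market over a library that is price dominant with margin $\delta$.*

**(a)** *If $\delta>0$, there is a unique CE $\mathbf w^*$, and*
$$\|\mathbf w^\tau-\mathbf w^*\|\le\Big(1-\frac{\delta}{2V}\Big)^\tau\|\mathbf w^0-\mathbf w^*\|.$$
*The state is an $\varepsilon$-CE for all $\tau\ge\frac{2V}{\delta}\log\frac{4V\|\mathbf w^1-\mathbf w^0\|}{\varepsilon}$.*

**(b)** *If $\delta=0$ and a CE $\mathbf w^*$ exists, then $\mathbf w^\tau\to\mathbf w^*$. The state is an $\varepsilon$-CE for all $\tau\ge22V^2\|\mathbf w^0-\mathbf w^*\|^2/\varepsilon^2$.*

*Proof.* Appendix A.2.

The contraction factor does not depend on $N$, $K$, the budgets or the network. For direct rules with rational data and $\mathbf w^0=0$, R3 shows that $\|\mathbf w^1-\mathbf w^0\|$ is at most linear in the input length. The number of rounds in (a) is then logarithmic in the input length and in $1/\varepsilon$.

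## 7 Homogeneous and Non-homogeneous Utilities

In the two corollaries below, every slot may observe every type. Consider first the CES type
$$u(\mathbf y;\mathbf z)=\Big(\sum_{i=1}^Lz_i^\gamma y_i^\rho\Big)^{1/\rho},\qquad L\ge2,\quad\rho<1,\quad\gamma\ne0.\tag{3}$$
At $\rho=0$ this means Cobb–Douglas utility with exponents $z_i^\gamma/\sum_lz_l^\gamma$.

**Corollary 1.** *The library formed by (3) and the single-good type is price dominant if and only if*
$$|\gamma|\le\frac{(1-\rho)(1-|\rho|)}4.$$
*The margin can be taken positive when the inequality is strict. For $\rho\le-1$, Theorem 2(b) applies to every $\gamma\ne0$.*

*Proof.* Appendix A.5.

At fixed prices, best responses form a contraction as soon as $|\gamma|<(1-\rho)/2$ (Appendix A.5). Between the two thresholds, the buyers' game has a unique equilibrium at all positive prices, yet the market problem is PPAD-hard.

**Corollary 2.** *Let a library consist of the single-good type and of types $\sum_iz_i^{\gamma_i}y_i^{\rho_i}$ with $0<\rho_i\le\rho<1$ and $|\gamma_i|\le\gamma$. If $\gamma\le(1-\rho)^2/4$, it is price dominant with*
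$$V=\frac2{1-\rho},\qquad\delta=\frac{1-\rho}2-\frac{2\gamma}{1-\rho}.$$
*For every larger $\gamma$, some library of this form falls under Theorem 2(b).*

*Proof.* Appendix A.5.

The Tullock utilities used in [9] have the same best responses as the case $\gamma=0$.

## 8 Conclusion

For social libraries of regular types, price dominance is the exact condition under which no market has two equilibria. It also separates convergence of a simple decentralized process from PPAD-hardness. Our analysis does not cover corner demands or unbounded elasticities, and so excludes linear utilities over several goods. At zero margin, our round bound depends polynomially on $1/\varepsilon$ and on the initial distance to equilibrium. We leave open whether another method can make this dependence logarithmic.

## A Appendix

### A.1 Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* A point $\mathbf x\in\mathcal D$ is a VE exactly when it maximizes $\langle F(\mathbf x),\cdot\rangle$ over $\mathcal C$. By linear programming duality, this means that some $\mathbf p\ge0$ satisfies C2 and
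$$F_{nk}(\mathbf x)\le p_k,\quad\text{with equality if }x_{nk}>0.\tag{4}$$
Given (4), we have $\mathbf p\cdot\mathbf x_n=F_n(\mathbf x)\cdot\mathbf x_n=B_n$. Every affordable $\mathbf y$ satisfies $F_n(\mathbf x)\cdot(\mathbf y-\mathbf x_n)\le\mathbf p\cdot\mathbf y-B_n\le0$. Since $F_n$ is a positive multiple of $\nabla_nU_n$, concavity gives C1.

Conversely, suppose C1 holds. The constraints are linear, so there is a multiplier $\mu_n$ with $\nabla_{nk}U_n\le\mu_np_k$, equality for $x_{nk}>0$, and $\mu_n(\mathbf p\cdot\mathbf x_n-B_n)=0$. Hence $\mu_nB_n=\mathbf x_n\cdot\nabla_nU_n>0$, and dividing by $\mu_n$ gives (4). The same proof applies if the budget constraint is an equality, as in [9].

If nobody receives good $k$, then $p_k=0$ by C2 and all $F_{nk}\le0$. Otherwise (4) gives $p_k=\max_nF_{nk}$. This proves the price formula. Finally, adding the inequalities of two VE gives $\langle F(\mathbf x)-F(\mathbf x'),\mathbf x-\mathbf x'\rangle\ge0$, so strict monotonicity forces $\mathbf x=\mathbf x'$. ∎

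*Proof of Proposition 1.* Write $F_n=B_nf_n$, where $f_n$ does not depend on the budgets. Let $\mathbf x$ and $(\mathbf x_n,\mathbf x'_{-n})$ be interior points, and let $\mathbf a\in\mathbb R^K$. Apply monotonicity to $\mathbf x$ and $(\mathbf x_n+\theta\mathbf a,\mathbf x'_{-n})$ for small $\theta>0$. Letting $B_m/B_n\to0$ for all $m\ne n$ gives
$$\langle f_n(\mathbf x_n+\theta\mathbf a,\mathbf x'_{-n})-f_n(\mathbf x),\mathbf a\rangle\le0.$$
Now let $\theta\to0$. Since $\mathbf a$ is arbitrary, $f_n(\mathbf x_n,\mathbf x'_{-n})=f_n(\mathbf x)$. ∎

### A.2 Proof of Theorem 3

Let $T$ be the map, written in logarithmic coordinates, that sends $(\mathbf p,\mathbf x)$ to $(\mathbf p^+,\mathbf y)$, where
$$\mathbf y=D(\mathbf p,\mathbf x),\qquad p_k^+=p_k\Big(\sum_ny_{nk}\Big)^{1/V}.$$
Its fixed points are the CE, and Algorithm 1 iterates $(I+T)/2$.

Take two states with difference $(\boldsymbol\pi,\boldsymbol\xi)$ of norm $M$. By (1), their log reference levels differ by amounts $\zeta_{nj}$ with $|\zeta_{nj}|\le\bar v_{t(n)j}M$. Move the log prices and log reference levels linearly from the first state to the second in unit time. If $k=k_i$ is a good of buyer $n$, the derivative of $\log y_{nk}$ along this path is
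$$\ell_{nk}=-g_i\pi_k+\varrho_{nk},\qquad\varrho_{nk}=\sum_{l\ne i}E_{il}\pi_{k_l}+\sum_jG_{ij}\zeta_{nj},\qquad|\varrho_{nk}|\le h_iM.\tag{5}$$
By (2), $|\ell_{nk}|\le(1-\delta)v_{t(n)}M$.

The derivative of $\log p_k^+$ is a convex combination, over the buyers who want $k$, of the numbers $(1-g_i/V)\pi_k+\varrho_{nk}/V$. Since $g_i\le V$, each has absolute value at most
$$\Big(1-\frac{g_i-h_i}V\Big)M\le\Big(1-\frac\delta V\Big)M.$$
Integrating shows that $T$ is $(1-\delta/V)$-Lipschitz.

Next, both $|\log(x_{nk}/y_{nk})|$ and $|\log\sum_ny_{nk}|$ are at most $V\|\mathbf w-T\mathbf w\|$. Therefore
$$\mathbf w\text{ is an }\varepsilon\text{-CE whenever }2V\|\mathbf w-T\mathbf w\|\le\varepsilon.\tag{6}$$

If $\delta>0$, then $(I+T)/2$ is a contraction with factor $1-\delta/(2V)$. Part (a) follows from Banach's theorem, from $\|\mathbf w^\tau-T\mathbf w^\tau\|=2\|\mathbf w^{\tau+1}-\mathbf w^\tau\|$, and from (6).

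For (b) we use the following case of [8, Theorem 1]. If $T$ is a nonexpansive self-map of a convex set $\Omega$ in a normed space, the iterates of $(I+T)/2$ satisfy
$$\|\mathbf w^\tau-T\mathbf w^\tau\|\le\frac{2\operatorname{diam}\Omega}{\sqrt{3\tau}}.$$
Take for $\Omega$ the closed ball around $\mathbf w^*$ of radius $\|\mathbf w^0-\mathbf w^*\|$. The round bound follows from (6), as $64/3<22$. The iterates are bounded and each cluster point is a fixed point. By the uniqueness proved next, which uses only (2) and (5), they converge to $\mathbf w^*$. ∎

### A.3 Proof of Theorem 2(a)

*Uniqueness.* Suppose two CE differ by $(\boldsymbol\pi,\boldsymbol\xi)$ with norm $M>0$. In the notation of (5), $\xi_{nk}$ is the integral of $\ell_{nk}$ along the path. Let $S=\{k:|\pi_k|=M\}$.

Let $k\in S$. By (2), $\pi_k\ell_{nk}\le0$ for every buyer who wants $k$, along the whole path. Good $k$ clears at both ends, so $\xi_{nk}=0$ for all these buyers. By continuity, $\ell_{nk}\equiv0$.

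If $k\notin S$, then $|\ell_{nk}|<(g_i+h_i)M\le v_{t(n)}M$. Thus $|\xi_{nk}|<v_{t(n)}M$ for all wanted pairs. It follows that $S\ne\emptyset$ and that $|\zeta_{nj}|<\bar v_{t(n)j}M$ for all $n,j$.

Choose a buyer $n$ for whom $A=\{i:k_i\in S\}$ is nonempty, and fix a point of the path. For $i\in A$,
$$g_iM=|\varrho_{nk_i}|\le\sum_{l\ne i}|E_{il}||\pi_{k_l}|+\sum_j|G_{ij}||\zeta_{nj}|\le h_iM\le g_iM.$$
Equality forces $G_{ij}=0$ for all $j$ and $E_{il}=0$ for $l\notin A$. So $E$ is block triangular. Since $\ell_{nk_i}=0$ for $i\in A$, its diagonal block $E_{AA}$ annihilates the nonzero vector $(\pi_{k_i})_{i\in A}$. Hence $E$ is singular.

On the other hand, the first-order conditions show that the $C^1$ map $\mathbf y\mapsto\nabla_{\mathbf y}u_t/(\mathbf y\cdot\nabla_{\mathbf y}u_t)$ is a left inverse of $\mathbf d_t(\cdot,\mathbf z)$. So $E$ is invertible, a contradiction.

*Existence.* A positive margin is covered by Theorem 3(a). Suppose the rules take values in a compact box $Z$ of positive vectors. Let $B=\sum_nB_n$ and $0<\eta<B$. On $[\eta,B]^K\times Z$ consider the continuous self-map
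$$(\mathbf p,\mathbf z)\mapsto\Big(\big(\max\{\eta,\ p_k\textstyle\sum_ny_{nk}\}\big)_k,\ R(\mathbf y)\Big),$$
where $\mathbf y$ is the demand at $(\mathbf p,\mathbf z)$. At a Brouwer fixed point, $\sum_ny_{nk}\le1$, with equality if $p_k>\eta$.

Let $\eta\to0$ along a sequence on which $(\mathbf p,\mathbf z,\mathbf y)$ converges. If $\mathbf y'$ is affordable at the limit prices and $0<\theta<1$, then $\theta\mathbf y'$ is eventually affordable. By continuity, the limit bundles are therefore optimal at the limit prices and reference levels. By R2 these prices are positive. So eventually all $p_k>\eta$, and the fixed point is a CE. This argument does not use price dominance. ∎

### A.4 Proof of Theorem 2(b)

Since $\mathcal T$ is social, there are a type $t^*$, a slot $j^*$ and a point $(\mathbf q^*,\mathbf z^*)$ with $G_{1j^*}\ne0$, after relabeling positions. Fix a type $t^\circ\in O_{t^*j^*}$.

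#### Step 1: Failure of the test gives an amplifier

A *node* has a label $(t,\mathbf q,\mathbf z,i)$ and the function
$$\varphi(\boldsymbol\pi,\boldsymbol\zeta)=\log d_{ti}\big((q_le^{\pi_l})_l,(z_je^{\zeta_j})_j\big)-\log d_{ti}(\mathbf q,\mathbf z).$$
This function is $C^2$ and Lipschitz, and $\partial\varphi/\partial\pi_i\le-g_{\min}$.

We define finite *price trees* and *quantity trees* recursively. Each has a *value*, which is a function of a real input $s$. Take a root labeled $(t,\mathbf q,\mathbf z,i)$. For each slot $j$, let $\zeta_j$ be one of the following:

- the constant $0$;
- the input $s$, allowed only when $(t,j)=(t^*,j^*)$;
- the value of an attached quantity tree whose root type is in $O_{tj}$.

For a *quantity tree*, attach to every position $l$ a price tree, with value $\pi_l$. The value of the new tree is $\varphi(\boldsymbol\pi,\boldsymbol\zeta)$. For a *price tree*, attach price trees only to the positions $l\ne i$. Its value is the unique $\pi_i$ that solves $\varphi(\boldsymbol\pi,\boldsymbol\zeta)=0$.

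The recursion starts with the single-good type, which gives a price tree of value $0$ with no subtrees. All values are $C^2$ on $\mathbb R$ and vanish at $0$. The *gain* of a tree is the derivative of its value at $0$.

**Lemma 1.** *If $\mathcal T$ is not price dominant, some quantity tree with root type $t^\circ$ has gain $\lambda>1$.*

*Proof.* Let $W$ be the diameter of the set of gains of price trees. Let $W_t$ be the corresponding diameter for quantity trees with root type $t$. A price tree with root $(t^*,\mathbf q^*,\mathbf z^*,1)$ can have gain $0$ or $G_{1j^*}/g_1$, so $W>0$.

The gain of a quantity tree is $\sum_lE_{il}\pi_l'(0)+\sum_jG_{ij}\zeta_j'(0)$. The gain of a price tree is the same expression without the term $l=i$, divided by $g_i$. Subtrees can be chosen independently, and diameters add under sums of subsets of $\mathbb R$. With the convention $0\cdot\infty=0$, every label therefore satisfies
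$$g_iW\ge H_i,\qquad W_t\ge g_iW+H_i,\tag{7}$$
where
$$H_i=\sum_{l\ne i}|E_{il}|W+\sum_j|G_{ij}|\max_{t'\in O_{tj}}W_{t'}.$$

Suppose $W<\infty$, and put $v_t=W_t/W>0$ whenever $W_t<\infty$. By (7), a type with $W_t=\infty$ can be observed only through slots whose column of $G$ vanishes identically. So $h_i=H_i/W\le g_i$, whatever weights these remaining types receive. By R3 we can give them weights large enough for the second inequality in (2). Then (7) shows that $\mathcal T$ is price dominant, a contradiction.

Hence $W=\infty$, and $W_{t^\circ}=\infty$ by (7). Take a quantity tree with root type $t^\circ$ whose gain exceeds $1$ in absolute value. Replace each occurrence of its input by a copy of the tree, which is allowed because $t^\circ\in O_{t^*j^*}$. This squares the gain. ∎

Let $\Phi$ be the value of the tree in Lemma 1. By the same substitution, every iterate $\Phi^m$ is the value of a quantity tree with root type $t^\circ$. We need the classical linearization of Koenigs and Poincaré [18, 19].

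**Lemma 2.** *The functions $P_m(s)=\Phi^m(\lambda^{-m}s)$ converge locally uniformly on $\mathbb R$ to a continuous function $P$ with $P(s)=s+O(s^2)$ near $0$.*

*Proof.* Choose $a,C>0$ and $\lambda'<\lambda^2$ such that $|\Phi(s)-\lambda s|\le Cs^2$ and $|\Phi'(s)|\le\lambda'$ for $|s|\le2a$. Put $C'=4C/(\lambda^2-\lambda)$, and shrink $a$ so that $C'a\le1$.

We claim that $|P_m(s)-s|\le C's^2$ for $|s|\le a$. This holds for $m=0$. Since $P_{m+1}(s)=\Phi(P_m(s/\lambda))$, the induction step is
$$|P_{m+1}(s)-s|\le\lambda C'(s/\lambda)^2+C(2s/\lambda)^2=C's^2.$$
Using the same recursion $m$ times, we obtain on $[-a,a]$
$$|P_{m+1}(s)-P_m(s)|\le(\lambda')^m\,|P_1(s/\lambda^m)-s/\lambda^m|\le C'a^2(\lambda'/\lambda^2)^m.$$
These bounds are summable. The identity $P_{m+k}(s)=\Phi^k(P_m(\lambda^{-k}s))$ extends the convergence to every compact interval. ∎

#### Step 2: Trees can be realized by markets

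We assign *nominal* levels to certain prices, quantities and reference levels. A *deviation* is the logarithm of the ratio of an actual level to its nominal level.

Given a quantity tree and a large number $\Lambda$, create one buyer for each node. She has the node's type and budget $B=\Lambda^{\text{depth}}$, where the root has depth $0$. For each price node create a good with nominal price $Bq_id_{ti}(\mathbf q,\mathbf z)$. This good occupies position $i$ for the node's own buyer. For the parent's buyer it occupies the position at which the node is attached. Nobody else wants it.

Choose unit factors so that, at nominal prices, each buyer faces the vector $\mathbf q$ in her label. Her nominal reference levels are $\mathbf z$. Her nominal quantity in position $i$ is $d_{ti}(\mathbf q,\mathbf z)/c_i$, which equals $1$ at a price node. Her demand in this position then has deviation $\varphi(\boldsymbol\pi,\boldsymbol\zeta)$, where $\boldsymbol\pi$ and $\boldsymbol\zeta$ are the deviations she faces.

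A slot with $\zeta_j=0$ gets the constant rule $z_j$. Any other slot gets the direct rule $z_j\cdot(\text{observed quantity})/(\text{its nominal level})$. It observes the root quantity of the attached tree or, for the input, one outside quantity with deviation $s$. The deviation of a node means that of its price or of its quantity, according to its kind.

**Lemma 3.** *Fix a quantity tree. As $\Lambda\to\infty$ and $\varepsilon\to0$, the deviation of each node differs from its value at $s$ by $o(1)$. This is uniform over all $\varepsilon$-CE with $|s|\le1$ of markets containing the construction.*

*Proof.* We use induction from the leaves. At a quantity node the deviation is within $\varepsilon$ of $\varphi(\boldsymbol\pi,\boldsymbol\zeta)$, and $\varphi$ is Lipschitz.

At a price node, total demand for its good lies in $[e^{-2\varepsilon},e^{2\varepsilon}]$. The parent's demand is at most her budget divided by the price. Hence
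$$e^{-2\varepsilon}-\frac{e^{-\pi_i}}{\Lambda q_id_{ti}(\mathbf q,\mathbf z)}\le e^{\varphi(\boldsymbol\pi,\boldsymbol\zeta)}\le e^{2\varepsilon}.$$
The right inequality, the induction hypothesis and $\partial\varphi/\partial\pi_i\le-g_{\min}$ show that $\pi_i$ is at least the node's value minus $o(1)$. So $\pi_i$ is bounded below, and the fraction on the left is $o(1)$. Thus $\varphi=o(1)$, and the same derivative bound gives the claim. ∎

#### Step 3: Markets can simulate neural networks

Let $\psi_l(r)$ be the budget share that type $t^*$ spends in position $l$ at $(\mathbf q^*,\mathbf z^*)$, after $z^*_{j^*}$ is multiplied by $e^r$. Write $\psi=\psi_1$. Then $0\le\psi\le1$, $\sum_l\psi_l=1$ and $\psi'(0)\ne0$.

Fix a point $(\mathbf q^\circ,\mathbf z^\circ)$ for type $t^\circ$, and let $g^\circ$ be the value of $g_1$ there. Put $Q(S)=P(-g^\circ S)$.

A *network* consists of units $a$, each with a bias $\theta_a$ and nonzero weights $w_{ab}$ on some other units $b$. We require that each unit's bias and list of weights come from a fixed finite collection. For a large integer $m$, put $\kappa=\lambda^{-m}$ and represent unit $a$ as follows.

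- A *hub* good is wanted by a single-good buyer with budget $1+\kappa\big(\theta_a-\sum_{b:w_{ab}<0}|w_{ab}|\big)$.
- A *sensor* of type $t^\circ$ has budget $\kappa^2$, constant references $\mathbf z^\circ$, and the hub in position $1$.
- A realization of $\Phi^m$ takes the sensor's quantity of the hub as its input. The deviation of its root is $r_a$.
- For $w_{ab}>0$, one *link* buyer of type $t^*$ has the hub in position $1$. For $w_{ab}<0$, there is one link buyer for each $l=2,\dots,K_{t^*}$, with the hub in position $l$. Each link has budget $\kappa|w_{ab}|$. Her slot $j^*$ observes the root of $b$ and has level $z^*_{j^*}e^{r_b}$. Her other slots have the constant levels $z^*_j$.

Every remaining position of a sensor or link is filled with a fresh good, which is also wanted by one single-good buyer of budget $1$. Hubs and fresh goods have nominal price $1$. Unit factors are chosen so that links face $\mathbf q^*$ and sensors face $\mathbf q^\circ$ at nominal prices. A sensor's nominal quantity is her demand at these prices. All rules are direct.

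**Lemma 4.** *For every $\eta>0$ there are $m$, $\Lambda$ and $\varepsilon>0$, independent of the size of the network, such that every $\varepsilon$-CE satisfies*
$$|r_a-Q(S_a)|\le\eta\quad\text{for all }a,\qquad\text{where }S_a=\theta_a+\sum_bw_{ab}\psi(r_b).\tag{8}$$

*Proof.* Require $\varepsilon\le\kappa^2$. Each price is within a factor $e^{2\varepsilon}$ of the total amount that best responses spend on the good. So hubs and fresh goods have prices $1+O(\kappa)$, and the sensor's fresh goods have prices $1+O(\kappa^2)$.

By R3, a link's shares are $\psi_l(r_b)+O(\kappa)$, uniformly in $r_b\in\mathbb R$. Up to $O(\kappa^2)$, the links for $w_{ab}$ therefore spend on the hub $\kappa w_{ab}\psi(r_b)$ if $w_{ab}>0$, and $\kappa|w_{ab}|(1-\psi(r_b))$ otherwise. The log price of the hub is thus $\kappa S_a+O(\kappa^2)$, and $S_a$ is bounded.

By Taylor's theorem, the sensor's deviation is $s=-g^\circ\kappa S_a+O(\kappa^2)$. Consequently
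$$\Phi^m(s)=P_m\big(-g^\circ S_a+O(\kappa)\big).$$
By Lemma 2, for large $m$ this is within $\eta/2$ of $Q(S_a)$, and $|s|\le1$. Fix such an $m$, and choose $\Lambda$ and $\varepsilon$ so that the errors in Lemma 3 are below $\min\{1,\eta/2\}$. ∎

We also need a version with bounded rules. Clip every deviation observed inside a unit to $[-H,H]$, where $H>1$ exceeds by at least $1$ the absolute values of all nodes for $|s|\le1$. Let the links observe a clipped version $\tilde r_b$ of $r_b$, clipped to any compact interval.

The proof of Lemma 4 holds for arbitrary real numbers in place of the $r_b$, so it still gives $|s|\le1$. The induction in Lemma 3 then shows, from the leaves upward, that no clipping inside a unit is active and that $|r_a|\le H$. Thus (8) holds with $\tilde r_b$ in place of $r_b$ in $S_a$.

#### Step 4: The reduction

An instance of Pure-Circuit consists of variables and gates. Each gate involves three distinct variables, and each variable is the output of exactly one gate. A solution assigns values in $\{0,1,\bot\}$ subject to two rules.

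- A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete [10, Theorem 2.1].

The function $\chi=\psi\circ Q$ is continuous and bounded. It is nonconstant by Lemma 2, since $\psi'(0)\ne0$. For any function with these three properties, finite linear combinations of the functions $\mathbf y\mapsto\chi(\theta+\mathbf w\cdot\mathbf y)$ are uniformly dense in the continuous functions on any compact subset of Euclidean space [17, Theorem 2].

Choose numbers with
$$\chi(\alpha_0)<\beta_0<\beta<\beta_1<\chi(\alpha_1).$$
Choose compact intervals $I_0,I_1$, with $Q(\alpha_i)$ in the interior of $I_i$, such that $\psi<\beta_0$ on $I_0$ and $\psi>\beta_1$ on $I_1$. Fix three continuous functions:

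- For a NOR output, $f$ on $[0,1]^2$ equals $\alpha_1$ when $\max(y_1,y_2)\le\beta_0$, and $\alpha_0$ when $\max(y_1,y_2)\ge\beta_1$.
- For a first PURIFY output, $f$ on $[0,1]$ equals $\alpha_0$ when $y\le\beta_0$, and $\alpha_1$ when $y\ge\beta$.
- For a second PURIFY output, $f$ on $[0,1]$ equals $\alpha_0$ when $y\le\beta$, and $\alpha_1$ when $y\ge\beta_1$.

Approximate each $f$ uniformly by a sum $\sum_\nu\omega_\nu\chi(\theta_\nu+\mathbf w_\nu\cdot\mathbf y)$. For each variable, create a unit $a$ with bias $0$ and weights $\omega_\nu$ on new hidden units $\nu$. Hidden unit $\nu$ has bias $\theta_\nu$ and weights $\mathbf w_\nu$ on the units of the inputs of the gate that outputs this variable. Zero weights are omitted.

Let $\mathbf y$ list the numbers $\psi(r_b)$ of these inputs. By (8) and uniform continuity on bounded sets, $S_a$ is arbitrarily close to $f(\mathbf y)$ if first the approximation error and then $\eta$ are small enough. We fix them so that every $\varepsilon$-CE satisfies
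$$f(\mathbf y)=\alpha_i\quad\Longrightarrow\quad r_a\in I_i.\tag{9}$$

Assign to variable $a$ the value $i$ if $r_a\in I_i$, and $\bot$ otherwise. By (9), NOR gates are satisfied and PURIFY gates copy Boolean inputs. For an arbitrary PURIFY input, either $y\ge\beta$ and the first output is $1$, or $y\le\beta$ and the second output is $0$. So every $\varepsilon$-CE yields a solution.

#### Step 5: Exact equilibria and rational data

Clip all observed deviations to $[-H,H]$. The resulting rules are bounded, so a CE exists by Appendix A.3. By Step 3 no clipping is active there. It is therefore a CE of the original market.

Now take a solution of the circuit with all values in $\{0,1\}$. For a variable $a$ with value $i$, clip the observations of $r_a$ to $I_i$ instead. Again a CE exists, and (9) holds with $\mathbf y$ computed from the clipped observations. Boolean inputs determine the outputs of each gate, so $r_a\in I_i$. The clipping is inactive, and we obtain a CE of the original market that encodes the given solution.

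Consider the two gates $\mathrm{PURIFY}(a;b,c)$ and $\mathrm{PURIFY}(b;a,d)$, with the input listed first. They admit both the all-zero and the all-one solution. Each gate uses a bounded number of buyers, so disjoint copies give markets with $2^{\Omega(N)}$ CE.

Finally, only finitely many real constants occur as budgets, unit factors and coefficients of rules, and they depend only on $\mathcal T$. By R3, we can round them to rationals while changing every $\log D_{nk}$ by at most $\varepsilon/2$, uniformly. An $(\varepsilon/2)$-CE of a rounded market, clipped or not, is then an $\varepsilon$-CE of the corresponding unrounded market. All the conclusions above persist with $\varepsilon/2$ in place of $\varepsilon$.

Decoding remains valid for slightly larger intervals $I_i$, so it can be done by comparing quantities with fixed rational thresholds. The reduction therefore runs in polynomial time. ∎

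### A.5 Proofs of the Corollaries

The types in both corollaries satisfy R1 and R2, and the formulas below give R3. Every slot may observe every type, so raising all weights to their maximum $v$ leaves $h_i$ unchanged. We may therefore use a common weight. Let $s_i=q_id_i$ denote the budget shares. The single-good type has $g=1$ and $h=0$.

*Proof of Corollary 1.* With $\sigma=1/(1-\rho)$, the demand is
$$d_i=\frac{z_i^{\gamma\sigma}q_i^{-\sigma}}{\sum_lz_l^{\gamma\sigma}q_l^{1-\sigma}}.$$
Thus $E_{il}=-\sigma\mathbf 1_{i=l}+(\sigma-1)s_l$ and $G_{il}=\gamma\sigma(\mathbf 1_{i=l}-s_l)$. In particular $\sum_l|G_{il}|\le2|\gamma|\sigma$, which together with (1) gives the contraction at fixed prices mentioned in Section 7. Moreover,
$$g_i=s_i+\sigma(1-s_i),\qquad h_i=\sigma(1-s_i)(|\rho|+A),\qquad A=2|\gamma|v>0.$$

The share $s_i$ takes every value in $(0,1)$. Letting $s_i\to0$ in (2) gives $A\le1-|\rho|$ and $\sigma(1+|\rho|+A)\le v$. Hence
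$$2|\gamma|\sigma\le\frac A{1+|\rho|+A}\le\frac{1-|\rho|}2,$$
which is the stated bound.

Conversely, assume this bound. Then $|\rho|<1$, so $v=2\sigma>1$ gives $A\le1-|\rho|$. The inequalities in (2) are affine in $s_i$ and hold at $s_i=0$ and $s_i=1$. They also hold for the single-good type. If the bound is strict, all these inequalities are strict, which gives a positive margin. ∎

*Proof of Corollary 2.* Put $r_i=1-\rho_i$ and $\omega_l=(s_l/r_l)/\sum_k(s_k/r_k)$. Let $\xi_i,\pi_i,\zeta_i,\mu$ be the logarithmic differentials of $d_i,q_i,z_i$ and the budget multiplier. The first-order conditions and the budget identity give
$$r_i\xi_i=\gamma_i\zeta_i-\pi_i-\mu,\qquad\sum_ls_l(\xi_l+\pi_l)=0.$$
Therefore $\mu=\sum_l\omega_l(\gamma_l\zeta_l-\rho_l\pi_l)$, and
$$r_ig_i=1-\omega_i\rho_i,\qquad r_ih_i\le\sum_{l\ne i}\omega_l\rho_l+2\gamma v.$$
With $v=2/(1-\rho)$ we obtain
$$r_i(g_i-h_i)\ge1-\rho-2\gamma v=2\delta,\qquad r_i(g_i+h_i)\le1+\rho+2\gamma v=2(1-\delta).$$
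Since $1-\rho\le r_i<1$, this gives (2). The single-good type satisfies (2) because $\delta<1/2$ and $v>2$. For sharpness, take all $\rho_i=\rho$ and all $\gamma_i=\gamma$. This type has the same demand as (3), so Corollary 1 applies. ∎

**Remark.** When types observe different groups, the criterion can be a centrality bound. Take two-good Cobb–Douglas types with $\log(s_1/s_2)=\sum_{t'}\Gamma_{tt'}\log z_{t'}$, where $\Gamma\ge0$ and slot $t'$ observes type $t'$. Then $g_i=1$ and $\sup h_i=(\Gamma\mathbf v)_t$, so price dominance reads $\Gamma\mathbf v\le\mathbf 1$ and $\mathbf 1+\Gamma\mathbf v\le\mathbf v$. This is solvable exactly when the Bonacich centralities [11] $\mathbf b=\sum_{k\ge0}\Gamma^k\mathbf 1$ are all at most $2$. Indeed, any solution satisfies $\mathbf b\le\mathbf v$, so $\mathbf b=\mathbf 1+\Gamma\mathbf b\le2\cdot\mathbf 1$. Conversely, if $\mathbf b\le2\cdot\mathbf 1$, then $\mathbf v=\mathbf b$ is a solution.
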